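# Sharp inequalities for weighted Rényi entropy: the weights that keep generalized Gaussians extremal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $p\ge1$, $1<\alpha<\infty$, and let $G$ be the generalized Gaussian with these parameters on $\mathbb R^n$. We ask for which continuous positive weights on $\{G>0\}$ the profile $G$ minimizes the weighted Fisher information at given weighted Rényi entropy. Both quantities are normalized by the mean of the weight, and competitors vanish outside $\{G>0\}$. The weights are exactly $CG^{-\kappa}$ with $0\le\kappa<p$. For $0<\kappa<p$ we prove sharp Fisher information and Cramér–Rao inequalities, with their equality cases. The case $p=1$ gives the sharp $L^\beta$ logarithmic Sobolev inequality for the measures $e^{c|x|^\alpha}dx$, where $c>0$ and $1/\alpha+1/\beta=1$.

## 1. The normalized weighted $p$-Rényi entropy

Stam [15] showed that Gaussians have the least Fisher information among densities of given entropy. Lutwak, Yang and Zhang [11] proved the corresponding statement for Rényi entropy and generalized Gaussians; see also [4]. In analysis, these results appear as the sharp Gagliardo–Nirenberg and $L^\beta$ logarithmic Sobolev inequalities [1, 7, 8, 10].

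Yasaei Sekeh [16] inserted a weight into the Rényi entropy and the Fisher information. The extended Fisher information inequality stated there allows a general weight. However, it involves auxiliary weights and a remainder that depends on the unknown density through a transport map. It therefore leaves a basic question open: *for which weights is the generalized Gaussian still the minimizer?*

The closest sharp results that we know concern homogeneous weights. Balogh, Don and Kristály [2, 3] treat homogeneous weights on convex cones under concavity assumptions. Pagliarin and Simonov [13] show that equality in the three-weight inequality of [3] forces the weights to be proportional. Dolbeault and Zuniga [9] determine the symmetry range of a logarithmic Sobolev inequality with power weights.

We answer the question for continuous positive weights, in every dimension, for $p\ge1$ and $1<\alpha<\infty$. The nonconstant weights that occur are log-convex and not homogeneous. Chambers' isoperimetric theorem [6] reduces the inequality to radial functions. The main step is then to identify the radial minimizer without the help of scale invariance. No result of [16] is used.

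Throughout, $n\ge1$, $p\ge1$, $1<\alpha<\infty$, and
$$\beta=\frac{\alpha}{\alpha-1},\qquad \epsilon=p-1,\qquad \gamma=p-\frac1\alpha .$$
Put
$$z(s)=\frac{1-s^\epsilon}{\epsilon},\qquad H(s)=\frac{s^p/p-s}{\epsilon}.$$
For $p=1$ these mean $z(s)=-\log s$ and $H(s)=s\log s-s$. In all cases $H'=-z$.

**Definition 1.1.** A *weight* on an open set $\Omega\subset\mathbb R^n$ is a continuous function $\varphi:\Omega\to(0,\infty)$. Write $d\mu=\varphi\,dx$ on $\Omega$ and
$$M(f)=\int f\,d\mu,\qquad \mathcal H(f)=\int H(f)\,d\mu,\qquad J(f)=\gamma^{-\beta}\int|\nabla f^\gamma|^\beta d\mu .$$
A nonzero integrable $f\ge0$ on $\mathbb R^n$ is *admissible* if it vanishes outside $\Omega$, if $f^\gamma\in W^{1,\beta}_{\rm loc}(\mathbb R^n)$, and if these three integrals converge absolutely.

For positive $f$ one has $J(f)=\int f|\nabla z(f)|^\beta d\mu=\int\varphi\,|f^{p-2}\nabla f|^\beta f\,dx$. This is the $(\alpha,p)$-th weighted Fisher information of [16].

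**Definition 1.2.** With $M=M(f)$, the normalized weighted entropy power is
$$\mathsf N(f)=\Big(M^{-p}\int f^p d\mu\Big)^{1/(1-p)}\quad(p>1),\qquad \mathsf N(f)=M\exp\Big(-\frac1M\int f\log f\,d\mu\Big)\quad(p=1).$$
The normalized Fisher information and moment are
$$\mathsf J(f)=\frac{J(f)}{M^{1+\beta\epsilon}},\qquad \mathsf m(f)=\frac1M\int|x|^\alpha f\,d\mu .$$

**Remark 1.1.** For a probability density, $M(f)=\mathbb E_f[\varphi]$, and these are the quantities of [16] multiplied by powers of $\mathbb E_f[\varphi]$. They do not change when $f$ is multiplied by a constant. We therefore omit normalizing constants from densities.

## 2. Generalized $p$-Gaussian densities and Stam weights

Let $W(x)=|x|^\alpha/\alpha$ and
$$G=(1-\epsilon W)_+^{1/\epsilon}\quad(p>1),\qquad G=e^{-W}\quad(p=1).$$
Other generalized Gaussians are obtained by dilation. From now on $\Omega=\{G>0\}=B_R$, with $R=\infty$ when $p=1$. We identify radial functions with their profiles.

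On $\Omega$ put $P=G^\epsilon=1-\epsilon W$. Then $z(G)=W$, $\nabla G=-(G/P)\nabla W$, and
$$\operatorname{div}\big(x|x|^jG^s\big)=|x|^jG^s\Big(n+j-s\frac{|x|^\alpha}{P}\Big).\tag{2.1}$$

**Definition 2.1.** A weight on $\Omega$ is a *Stam weight* if $G$ is admissible and every admissible $f$ with $\mathsf N(f)=\mathsf N(G)$ satisfies $\mathsf J(f)\ge\mathsf J(G)$.

Equivalently, $G$ minimizes $J$ under the two constraints $M(f)=M(G)$ and $\mathcal H(f)=\mathcal H(G)$.

For any weight and any $\psi\in C_c^\infty(\Omega\setminus\{0\})$, the first variations at $G$ in the direction $-G\psi/P$ are
$$\delta M=-\int\frac GP\psi\,d\mu,\qquad \delta\mathcal H=\int\frac GPW\psi\,d\mu,\qquad \frac{\delta J}{\beta}=\int\Big(G\,x\cdot\nabla\psi-\frac{G|x|^\alpha}{\beta P}\psi\Big)d\mu.\tag{2.2}$$

Now let $\varphi=G^{-\kappa}$, and set
$$k=\alpha\kappa,\qquad a=1-k+n\epsilon,\qquad \mathcal L=\frac1\beta J-a\mathcal H-nM .$$
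We shall often use the identity
$$nP+kW-W=n-aW.\tag{2.3}$$
The following facts come from direct integration and (2.1)–(2.3).

- $G$ is admissible exactly when $\kappa<p$. In that case
$$M(G)=\frac{|S^{n-1}|}{\alpha}\times\begin{cases}(\alpha/\epsilon)^{n/\alpha}\,\mathrm B\big(\frac n\alpha,\frac{p-\kappa}{\epsilon}\big),&p>1,\\[2pt] \big(\frac{\alpha}{1-\kappa}\big)^{n/\alpha}\,\Gamma\big(\frac n\alpha\big),&p=1.\end{cases}$$
- Its information and entropy satisfy
$$J(G)=\int|x|^\alpha G\,d\mu=\frac{n\alpha\,M(G)}{\alpha(p-\kappa)+n\epsilon},\qquad n\int G^p d\mu=(p-\kappa)J(G).\tag{2.4}$$
- $G$ is a critical point of $\mathcal L$ for the variations in (2.2).

**Lemma 2.1.** *Let $\varphi=G^{-\kappa}$ with $0<\kappa<p$, and let $f$ be admissible. Then $Wf$ and $Wf^p/P$ are $\mu$-integrable, and*
$$\frac1\beta J(f)\ge\int\Big[\frac{f^p}{p}\Big(n+\frac{kW}{P}\Big)-Wf\Big]d\mu.\tag{2.5}$$
*Equality holds for $f=G$. When $p=1$, it holds only for multiples of $G$.*

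**Proof.** Let $u=f^\gamma$. Since $\nabla f^p=(p/\gamma)f^{1/\alpha}\nabla u$, Hölder's inequality gives $\int|\nabla f^p|\,d\mu<\infty$. As $\varphi\ge1$, it follows that $f^p\in W^{1,1}(\mathbb R^n)$.

Let $X=x\min(1,L/|x|)$. Integrate by parts against the bounded Lipschitz field $\min(\varphi,j)X$, taking $\varphi=\infty$ outside $\Omega$. Both $\operatorname{div}X$ and $X\cdot\nabla\varphi$ are nonnegative, so letting $j\to\infty$ gives
$$\int\frac{f^p}{p}\Big(\operatorname{div}X+\frac{\kappa|x|^{\alpha-1}|X|}{P}\Big)d\mu=-\int\frac{\nabla u}{\gamma}\cdot f^{1/\alpha}X\,d\mu.\tag{2.6}$$
If $p>1$, take $L>R$, so that $X=x$ on $\Omega$. If $p=1$, Hölder's inequality in (2.6) gives $\int f|X|^\alpha d\mu\le\kappa^{-\beta}J(f)$, and we may let $L\to\infty$. Thus (2.6) holds with $X=x$, and all its terms are finite.

Young's inequality now gives (2.5). Equality means $\nabla u=-\gamma f^{1/\beta}\nabla W$. This holds for $G$, and when $p=1$ it says that $ue^{W/\beta}$ is constant. ∎

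## 3. Main inequalities

We first show that no weights other than the announced ones can occur.

**Theorem 3.1.** *Every Stam weight has the form $\varphi=CG^{-\kappa}$ with $C>0$ and $0\le\kappa<p$.*

**Proof.** The functionals $\delta M$ and $\delta\mathcal H$ in (2.2) are linearly independent, so the Lagrange multiplier rule applies. It gives
$$\operatorname{div}(\varphi Gx)=\frac{\varphi G}{P}(A+BW)$$
in distributions on $\Omega\setminus\{0\}$, for some constants $A,B$. Equivalently, there are constants $c,\kappa$ with
$$x\cdot\nabla\varphi=\Big(c+\frac{\kappa|x|^\alpha}{P}\Big)\varphi .$$
Hence the continuous function $\varphi G^\kappa|x|^{-c}$ is constant along rays. Since $\varphi$ is continuous and positive at $0$, we get $c=0$ and $\varphi=\varphi(0)G^{-\kappa}$. Admissibility of $G$ gives $\kappa<p$. We normalize $\varphi(0)=1$ and suppose, for a contradiction, that $\kappa<0$.

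Fix $h_1,h_2\in C_c^\infty(\Omega\setminus\{0\})$ on whose span the differential of $(M,\mathcal H)$ at $G$ is invertible. Consider admissible functions $f_t$ with $f_0=G$, jointly smooth in $(t,x)$ near the supports of the $h_i$, such that
$$d(t):=|M(f_t)-M(G)|+|\mathcal H(f_t)-\mathcal H(G)|\to0 .$$
By the inverse function theorem, adding $s_1h_1+s_2h_2$ with $|s|=O(d(t))$ restores both constraints. Since $G$ is critical for $\mathcal L$, this correction changes $\mathcal L$ by $O(|s|(|t|+|s|))$. The Stam property therefore implies
$$\mathcal L(f_t)-\mathcal L(G)\ge-C\,d(t)\big(|t|+d(t)\big).\tag{3.1}$$

Put $\ell=(\alpha-1)WG-aH(G)-nG$, so that $\mathcal L(G)=\int\ell\,d\mu$. By (2.3),
$$\nabla\ell=G\Big(n+\alpha-1-(1-\kappa)\frac{|x|^\alpha}{P}\Big)\nabla W.\tag{3.2}$$
When $p>1$, write $\varphi G=P^b$, where $b=(1-\kappa)/\epsilon$.

**Case 1: $\kappa<2-p$,** that is, $p=1$ or $b>1$. We translate $G$. Testing by translations parallels the stability analysis of centered balls in [14].

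Let $\chi\in C_c^\infty(\Omega)$ be radial and equal to $1$ near $0$. Define $f_t$ by $f_t(x+t\chi(x)e_1)=G(x)$. Changing variables,
$$\mathcal L(f_t)=\int\varphi(x+t\chi e_1)\,\Lambda(x,t\nabla\chi)\,dx,$$
where
$$\Lambda(x,v)=(1+v_1)\Big[\frac G\beta\Big|\nabla W-\frac{\partial_1W}{1+v_1}v\Big|^\beta-aH(G)-nG\Big].$$
Here $\Lambda(x,0)=\ell$, and the first two $v$-derivatives of $\Lambda$ at $0$ are $O(G(1+W))$.

The quantities $\mathcal L(f_t)$, $M(f_t)$ and $\mathcal H(f_t)$ are even in $t$. They are also $C^2$, because $\varphi\in W^{2,1}_{\rm loc}(\Omega)$ and $\varphi$ is smooth away from $0$. Thus $d(t)=O(t^2)$, and (3.1) gives
$$0\le\frac{d^2}{dt^2}\mathcal L(f_t)\Big|_{t=0}=\int\chi^2\ell\,\partial_1^2\varphi\,dx+O\Big(\int\big(|\nabla\varphi||\nabla\chi|+\varphi|\nabla\chi|^2\big)G(1+W)\,dx\Big).$$

Let $\chi$ increase to $1$. For $p=1$ the error tends to zero by exponential decay. For $p>1$, a cutoff across a boundary layer of width $\delta$ gives an error $O(\delta^{b-1})$. By radial symmetry we obtain $\int\ell\,\Delta\varphi\,dx\ge0$.

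On the other hand, put $\Theta=|x|^{2\alpha-2}G^{2-p-\kappa}$. Integrating (2.1) gives
$$(2-p-\kappa)\int\Theta\,\frac{|x|^\alpha}{P}\,dx=(n+2\alpha-2)\int\Theta\,dx .$$
Together with (3.2), this yields
$$\int\ell\,\Delta\varphi\,dx=-\int\nabla\ell\cdot\nabla\varphi\,dx=\kappa\,\frac{(\alpha-1)(p-\kappa)+n(p-1)}{2-p-\kappa}\int\Theta\,dx.\tag{3.3}$$
The boundary terms vanish for the same reasons as the cutoff error. The right side is negative, a contradiction.

**Case 2: $2-p\le\kappa<0$.** Now $0<b\le1$ and $m:=-\kappa/\epsilon\in(0,1)$. We contract $G$. For small $t\ge0$ let $\varrho=(1-t)^{1/\alpha}$ and $f_t(x)=G(x/\varrho)$. Then
$$\mathcal L(f_t)=\int_\Omega\big(P+t(1-P)\big)^m c_t\,G\,dx,\qquad c_t=\varrho^n\Big(\varrho^{-\beta}(\alpha-1)W-a\frac{H(G)}G-n\Big).$$
The function $c_t$ and its first two $t$-derivatives are bounded, and $c_0=\alpha(1-\kappa)/\epsilon>0$ on $\partial\Omega$.

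Since $P^{b-1}$ is integrable, $\mathcal L(f_t)$ is $C^1$ up to $t=0$. In the same way $d(t)=O(t)$. By (3.2) and (2.1),
$$\frac{d}{d\varrho}\mathcal L(f_t)\Big|_{\varrho=1}=-\int\big(x\cdot\nabla\ell+|x|^\alpha G\big)d\mu=-\int\operatorname{div}\big(x|x|^\alpha G^{1-\kappa}\big)dx=0 .$$
For $t>0$,
$$\frac{d^2}{dt^2}\mathcal L(f_t)=m(m-1)\int(1-P)^2\big(P+t(1-P)\big)^{m-2}c_tG\,dx+O(1).$$
This tends to $-\infty$ as $t\downarrow0$, because $P^{b-2}$ is not integrable. Hence $(\mathcal L(f_t)-\mathcal L(G))/t^2\to-\infty$, contradicting (3.1). ∎

The converse is contained in the next theorem, which is proved in the Appendix.

**Theorem 3.2 (The sharp weighted Fisher information inequality).** *Let $\varphi=G^{-\kappa}$ with $0\le\kappa<p$, and let $a=1-\alpha\kappa+n(p-1)$. Every admissible $f$ satisfies*
$$\frac{\mathsf J(f)}{\mathsf J(G)}\ge1+\frac{\beta a(p-\kappa)}{np}\cdot\frac{\big(\mathsf N(G)/\mathsf N(f)\big)^{p-1}-1}{p-1}.\tag{3.4}$$
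*For $p=1$ the last fraction is read as $\log(\mathsf N(G)/\mathsf N(f))$. If $\kappa>0$, equality holds exactly for the multiples of $G$.*

**Corollary 3.1.** *For $n\ge1$, $p\ge1$ and $1<\alpha<\infty$, the Stam weights are exactly the functions $CG^{-\kappa}$ with $C>0$ and $0\le\kappa<p$. In particular, every bounded Stam weight is constant.*

**Remark 3.1.** For $\kappa=0$, optimizing (3.4) over dilations gives back the known unweighted inequality. For $p=1$ and $\alpha=2$, (3.4) can also be deduced by applying the classical inequalities to $\varphi f$. We claim no novelty for the inequality in these two cases.

When $p=1$, one weight serves for a whole family of dilates of $G$. This gives the following result.

**Corollary 3.2 (A sharp logarithmic Sobolev inequality).** *Let $c>0$, $d\nu=e^{cW}dx$ and $Z_0=\int e^{-W}dx$. Let $u\in W^{1,\beta}_{\rm loc}(\mathbb R^n)$ satisfy $\int|u|^\beta d\nu=1$, and suppose that $|u|^\beta\log|u|$ and $|\nabla u|^\beta$ are $\nu$-integrable. Then there is a unique $t\ge\alpha c$ with*
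$$\beta^\beta\int|\nabla u|^\beta d\nu=\frac{n\,t^\beta}{t-c},$$
*and*
$$\int|u|^\beta\log|u|^\beta\,d\nu\le\Psi(t):=\frac n\alpha\Big(\log(t-c)-\frac t{t-c}\Big)-\log Z_0 .$$
*Equality holds exactly when $|u|^\beta$ is proportional to $e^{-tW}$.*

**Proof.** For $s>c$, let $f_s$ be the multiple of $e^{-sW}$ with $\int f_s\,d\nu=1$. It satisfies
$$\int f_s\log f_s\,d\nu=\Psi(s),\qquad J(f_s)=\frac{ns^\beta}{s-c}.$$
The function $\Psi$ is an increasing bijection from $(c,\infty)$ onto $\mathbb R$. Choose $s$ so that $f=|u|^\beta$ has $\int f\log f\,d\nu=\Psi(s)$.

A dilation takes the pair $(e^{cW},e^{-sW})$ to $(G^{-c/s},G)$. Theorem 3.2 therefore gives $J(f)\ge ns^\beta/(s-c)$, with equality only for $f=f_s$. This function of $s$ decreases on $(c,\alpha c]$ and increases to infinity on $[\alpha c,\infty)$. Hence $t$ exists and $s\le t$. Equality $s=t$ holds exactly when $f=f_t$. ∎

At $c=0$ the formula reduces to the inequality of Del Pino–Dolbeault [8] and Gentil [10]. The same weights also admit a Cramér–Rao bound with no remainder.

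**Theorem 3.3 (The sharp weighted Cramér–Rao inequality).** *Let $\varphi=G^{-\kappa}$ with $0<\kappa<p$. Every admissible $f$ satisfies*
$$\frac{\mathsf J(f)}{\mathsf J(G)}\ge1+(\beta-1)\,a\Big(1-\frac{\mathsf m(f)}{\mathsf m(G)}\Big),$$
*with equality exactly for the multiples of $G$.*

**Proof.** Normalize $M(f)=M(G)$, and insert $f^p/p\ge G^p/p+P(f-G)$ into (2.5). By (2.3),
$$\frac{J(f)-J(G)}\beta\ge\int(n-aW)(f-G)\,d\mu=\frac a\alpha M(G)\big(\mathsf m(G)-\mathsf m(f)\big).$$
Now use $J(G)=M(G)\mathsf m(G)$. The equality case follows from strict convexity if $p>1$, and from Lemma 2.1 if $p=1$. ∎

**Remark 3.2.** We do not classify Stam weights for $p<1$, and the answer there is different. The definitions make sense for $1/\alpha<p<1$, with $\Omega=\mathbb R^n$. Suppose that $\kappa>0$ and
$$\frac{n(1-p)}{\alpha}<p-\kappa<\frac{n(1-p)}{\alpha-1}.$$
The first inequality makes $G$ admissible. Case 1 above then applies with cutoffs at scale $L\to\infty$, since the errors are bounded by tails of the integrable function $\varphi G(1+W)$. The second inequality makes (3.3) negative. Thus $G^{-\kappa}$ is not a Stam weight in this range.

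## Appendix

We use the following isoperimetric theorem.

**Theorem (Chambers [6, Theorem 1.1]).** *Let $V$ be a smooth, even, convex function on $\mathbb R$. In $\mathbb R^n$ with density $e^{V(|x|)}$, balls centered at the origin minimize weighted perimeter among sets of the same weighted volume.*

Let $\varphi=G^{-\kappa}$ with $0\le\kappa<p$. Define the nondecreasing function $I$ by $I(0)=0$ and
$$I(\mu(B_r))=|S^{n-1}|\,r^{n-1}\varphi(r),\qquad 0<r<R.$$
Let $f^*$ be the radial nonincreasing function on $\Omega$ that is $\mu$-equimeasurable with $f$, extended by zero.

The next lemma is a standard Pólya–Szegő argument; compare [12]. We include it because $\varphi$ need not be smooth or bounded.

**Lemma A.1.** *Let $f$ be admissible and $u=f^\gamma$. For every Borel function $\theta\ge0$,*
$$\int\theta(u)|\nabla u|\,d\mu\ge\int_0^\infty\theta(\tau)\,I(\mu\{u>\tau\})\,d\tau.\tag{A.1}$$
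*Moreover, $f^*$ is admissible and $J(f^*)\le J(f)$.*

**Proof.** We have $\mu\{u>\tau\}<\mu(\Omega)$ for every $\tau>0$. For $p=1$ this follows from $M(f)<\infty$. For $p>1$ it also uses that $u$ is a Sobolev function vanishing outside $\Omega$. In particular $f^*(r)\to0$ as $r\to R$.

The function $V=\log\varphi$ is even and convex on $(-R,R)$. Linear continuation, mollification and subtraction of small constants give smooth even convex functions $V_j$ on $\mathbb R$ with $V_j\le V$ and $V_j\to V$ locally uniformly on $(-R,R)$. The coarea formula and Chambers' theorem give (A.1) for the density $e^{V_j}$. Dominated convergence of the volumes and Fatou's lemma then give (A.1) for $\varphi$.

Let $u^\#$ be the decreasing rearrangement of $u$ on $(0,\mu(\Omega))$. For $v<v'$, the set $A=\{u^\#(v')<u<u^\#(v)\}$ has measure at most $v'-v$. By (A.1) and Hölder's inequality,
$$I(v)^\beta\,\frac{\big(u^\#(v)-u^\#(v')\big)^\beta}{(v'-v)^{\beta-1}}\le\int_A|\nabla u|^\beta d\mu .$$
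Summing over disjoint intervals shows that $u^\#$ is locally absolutely continuous. Refining partitions then gives
$$\int I^\beta\,|(u^\#)'|^\beta dv\le\int|\nabla u|^\beta d\mu .$$
The left side equals $\int|\nabla u^*|^\beta d\mu$, and the assertions follow. ∎

**Proof of Theorem 3.2.** Let $\mathcal A$ be the class of admissible $f$ with $M(f)=M(G)$. By (2.4), inequality (3.4) is equivalent to
$$\mathcal L(f)\ge\mathcal L(G)\qquad(f\in\mathcal A).\tag{A.2}$$

### Case 1: $k\ge1$

Lemma 2.1 gives $\mathcal L(f)\ge\int K(x,f(x))\,d\mu$, with equality at $G$, where
$$K(x,s)=\frac{s^p}{p}\Big(n+\frac{kW}{P}\Big)-Ws-aH(s)-ns .$$
Using $s^\epsilon=1-\epsilon z(s)$, we find
$$\partial_sK=\big(W-z(s)\big)\Big(\frac kP-1\Big).$$
Since $P\le1\le k$, the minimum over $s$ is attained at $s=G(x)$. This proves (A.2). The minimum is strict for almost every $x$ unless $p=k=1$, and in that case Lemma 2.1 identifies the equality cases.

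### Case 2: $0\le k<1$

Here $a>0$. We construct a radial minimizer and then show that it equals $G$. Write $u=f^\gamma$.

**Step 1: existence.** By Lemma A.1 we may restrict attention to radial nonincreasing $f\in\mathcal A$. These satisfy $f(r)\le M(G)/\mu(B_r)$.

On a fixed ball $B_r$ with $r<R$, Sobolev's inequality gives $\|u\|_{\beta(1+\vartheta)}^\beta\le C(1+J(f))$ for some $\vartheta>0$. Outside that ball, $H(f)_+\le Cf$. We deduce that
$$\int H(f)_+\,d\mu\le C\big(1+J(f)\big)^{q}\qquad\text{for some }q<1 .$$
For $p>1$ this uses $H(f)\le Cu^{p/\gamma}$ and $p/\gamma<\beta$. For $p=1$ it uses $H(f)\le C_\delta f^{1+\delta}$ with $\delta$ small, and interpolation between $L^1$ and $L^{1+\vartheta}$.

Thus $\mathcal L$ is bounded below. Along a minimizing sequence $f_j$, both $J(f_j)$ and $\int|H(f_j)|\,d\mu$ are bounded. After extraction, $u_j\to u$ almost everywhere and weakly in $W^{1,\beta}_{\rm loc}(\mathbb R^n)$. By uniform integrability, the integrals of $f_j$ and $H(f_j)$ converge on every $B_r$ with $r<R$. It remains to control the tails.

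- If $p=1$, then $f_j(r)\to0$ uniformly in $j$ as $r\to\infty$. The bound on $\int|H(f_j)|\,d\mu$ then prevents loss of mass. Fatou's lemma applies to $-H(f_j)$, which is nonnegative outside a fixed ball.
- If $p>1$, Hölder's inequality and $\kappa<1/\alpha$ give, near $R$,
$$u_j(r)\le C\varphi(r)^{-1/\beta}(R-r)^{1/\alpha}\le CG^{\kappa/\beta+\epsilon/\alpha}\le CG^{\kappa\gamma}.$$
Hence $\varphi f_j$ and $\varphi H(f_j)$ are uniformly bounded there.

The limit is therefore a radial nonincreasing minimizer of $\mathcal L$ on $\mathcal A$.

**Step 2: the radial equation.** Let $f$ be any such minimizer. It is continuous and positive on an interval $(0,R_1)$ with $R_1\le R$. It tends to zero at $R_1$ and vanishes beyond. On $(0,R_1)$ set
$$\omega=r^{n-1}\varphi,\qquad z=z(f),\qquad \xi=f^\epsilon=1-\epsilon z,\qquad Y=(z')^{\beta-1},$$
$$F=\omega\,|u'/\gamma|^{\beta-1}=\omega f^{1/\alpha}Y .$$

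Vary $u$ by radial Lipschitz functions compactly supported in $B_{R_1}$, which need not vanish at the origin. The multiplier rule gives a constant $\lambda$ such that
$$F(r)=\int_0^r\omega f^{1-\gamma}(\lambda-az)\,ds.\tag{A.3}$$

The function $\lambda-az$ is nonincreasing. If $F$ vanished at some point of $(0,R_1)$, then (A.3) and $F\ge0$ would make it vanish from that point on. Then $f$ would be a positive constant up to $R_1$, which is impossible. Hence $Y>0$, and $(z,Y)$ solves the smooth system
$$z'=Y^{\alpha-1},\qquad \xi\Big(Y'+\frac{\omega'}{\omega}Y\Big)=\frac{Y^\alpha}{\alpha}+\lambda-az.\tag{A.4}$$
The profile $G$ corresponds to $z=W$, $Y=r$ and $\lambda=n$.

**Step 3: a monotonicity formula.** Put
$$y=\frac Yr,\qquad \eta=y^{\alpha-1},\qquad Z=P\eta-\xi,\qquad Q=r^{n+1}\varphi f^p\,y' .$$
Then $z'=W'\eta$, and (A.4) becomes
$$r\xi y'=E:=Wy^\alpha+\lambda-az-\xi y\Big(n+\frac{kW}P\Big).$$
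Differentiate $E$, using $(W/P)'=W'/P^2$ and $1+n\epsilon+k\epsilon W/P=a+k/P$. The result is
$$E'=W'\Big[a\eta(y-1)+\frac{kyZ}{P^2}\Big]+y'\Big[\alpha W\eta-\xi\Big(n+\frac{kW}{P}\Big)\Big].$$
The function $w=r^n\varphi f$ satisfies
$$\frac{rw'}{w}=n+\frac{kW}P-\frac{\alpha W\eta}{\xi}.$$
The last bracket in $E'$ therefore cancels in the derivative of $Q=wE$. We obtain
$$Q'=r^{n+\alpha-1}\varphi f\Big[a\eta(y-1)+\frac{kyZ}{P^2}\Big],\qquad Z'=P\eta'.\tag{A.5}$$
This is a Pohozaev-type identity in which $\lambda$ no longer appears.

**Step 4: the endpoints.** The formula $Q=wE$ can be written as
$$Q=r\,\omega f\Big(\frac{Y^\alpha}{\alpha}+\lambda-az\Big)-\Big(n+\frac{kW}P\Big)Fu.\tag{A.6}$$
By admissibility, the first term is $r$ times an integrable function. By (A.3) and the monotonicity of $u$,
$$F(r)u(r)\le\int_0^r\omega f\,|\lambda-az|\,ds\to0\qquad(r\to0).$$
Hence
$$\liminf_{r\to0}|Q(r)|=0.\tag{A.7}$$

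We claim also that
$$\liminf_{r\to R_1}|Q(r)|=0\qquad\text{unless }R_1=R<\infty.\tag{A.8}$$

Suppose first that $R_1=\infty$, so that $p=1$. Then
$$\frac Qr=\omega f\Big(\frac{Y^\alpha}\alpha+\lambda-az-\frac{nY}r-\kappa r^{\alpha-1}Y\Big).$$
This is integrable at infinity, by Young's inequality and, when $\kappa>0$, the moment bound in Lemma 2.1. So (A.8) holds.

Suppose next that $R_1<R$. By (A.3), $F$ is monotone near $R_1$. If its limit were not zero, the shell $R_1-\delta<r<R_1$ would contribute at least $c\delta$ to $J$, for some $c>0$. Stretch the profile on this shell linearly onto $(R_1-\delta,R_1+\delta)$. Its contribution to $J$ is multiplied by $2^{1-\beta}+o(1)$, while $M$ and $\mathcal H$ change by $o(\delta)$. Multiplying by a factor $1+o(\delta)$ restores the mass. For small $\delta$ the resulting function has smaller $\mathcal L$, a contradiction.

Thus $F\to0$ at $R_1$. Since $fY^\alpha=(F/\omega)^\alpha$ and $fz\to0$, formula (A.6) gives $Q\to0$. This proves (A.8).

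**Step 5: the radial minimizer is $G$.** Since $M(f)=M(G)$, there is $r_0\in(0,R_1)$ with $f(r_0)=G(r_0)$. Indeed, otherwise one profile would lie strictly above the other on $(0,R_1)$, and their masses would differ. At $r_0$ we have $\xi=P$, so
$$Z(r_0)=P(r_0)\big(\eta(r_0)-1\big)$$
has the sign of $y(r_0)-1$.

If $y(r_0)=1$ and $y'(r_0)=0$, then $E(r_0)=0$ and (2.3) give $\lambda=n$. Uniqueness for (A.4) then gives $f=G$.

Suppose instead that $(y,y')(r_0)\ne(1,0)$. Choose $\sigma\in\{1,-1\}$ with $\sigma(y(r_0)-1)\ge0$. There is a side of $r_0$ on which, near $r_0$, we have $Q\ne0$ and $\sigma y$ increases as $r$ moves away from $r_0$. This is clear if $y'(r_0)\ne0$. If $y'(r_0)=0$, then (A.5) gives $\sigma Q'(r_0)>0$, and either side works.

Move away from $r_0$ on this side. As long as $Q\ne0$, the function $\sigma y$ keeps increasing, and by (A.5) so does $\sigma Z$. Hence
$$\sigma(y-1)>0,\qquad \sigma Z>0,\qquad \sigma Q'>0 .$$
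On the right side $\sigma Q>0$, and on the left side $\sigma Q<0$. In both cases $|Q|$ increases as we move away from $r_0$. Therefore $Q$ never returns to zero, and these inequalities persist up to the endpoint.

On the left side this contradicts (A.7). On the right side it contradicts (A.8), unless $R_1=R<\infty$. In that remaining case $z=W$ both at $r_0$ and at $R$, so
$$\int_{r_0}^RW'(\eta-1)\,dr=0 .$$
This contradicts $\sigma(y-1)>0$. Hence $f=G$, and (A.2) is proved.

**Step 6: equality for $\kappa>0$.** Let $f\in\mathcal A$ be any minimizer. By Lemma A.1 and Step 5, $f^*=G$ and $J(f)=J(G)$.

Define $D$ on $[0,1]$ by $|\nabla u^*|=D(u^*)$, with $D(0)=0$. It is positive and continuous on $(0,1)$. Inequality (A.1) is an equality for $u^*=G^\gamma$. Taking $\theta=D^{\beta-1}$ and using equimeasurability, we get
$$\int D(u)^{\beta-1}|\nabla u|\,d\mu\ge\int D(u)^\beta d\mu=\int|\nabla u|^\beta d\mu .$$
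Equality in Hölder's inequality forces $|\nabla u|=D(u)$ almost everywhere.

Write $f=G(\rho)$ with $0\le\rho\le R$. Each truncation of $\rho$ to a compact subinterval of $(0,R)$ is a Lipschitz function of $u$, and its gradient has norm at most $1$. Hence $\rho$ is $1$-Lipschitz on $\mathbb R^n$, and $\inf\rho=0$.

The infimum is attained at some point $x_0$. For $p>1$ this holds because $\rho=R$ outside $\Omega$. For $p=1$ it holds because $M(f)<\infty$ and $\varphi\to\infty$ at infinity. It follows that $f\ge G(\cdot-x_0)$.

If $p>1$, the support condition forces $x_0=0$. If $p=1$, then
$$M(G)=M(f)\ge\int G(x)\,\frac{\varphi(x+x_0)+\varphi(x-x_0)}2\,dx,$$
and strict convexity of $\varphi$ forces $x_0=0$. Thus $f\ge G$, and equality of the masses gives $f=G$. ∎
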